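\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\VT}{\mathcal{V}_T}
\newcommand{\ET}{\mathcal{E}_T}
\newcommand{\GT}{\mathcal{G}_T}
\newcommand{\XT}{\overline{X}_T}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Tr}{\mathcal{T}}

\begin{document}

\title{Trustworthy Distributed Average Consensus:\\ A Short Proof based on a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the convergence theorem of Hadjicostis and Dom\'{i}nguez-Garc\'{i}a for running-sum averaging in the presence of malicious nodes. The theorem concerns a fixed bidirectional network with reliable broadcasts, in which the non-malicious nodes induce a connected graph and hold correct trust assessments after finitely many iterations. It states that these nodes converge to the exact average of their own initial values. The original argument combines a local invariant, a count showing that the sum of the non-malicious values is restored, and the convergence theorem for linear consensus iterations. We obtain the invariant by one rearrangement of the update and replace the other two ingredients by one inequality: once trust has settled, a sum of squares over the links decreases at every iteration by at least the total squared error. The proof uses no matrices and no outside results.
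\end{abstract}

\section{Introduction and Motivation}

In average consensus, the nodes of a network seek the mean of their initial values by exchanging messages with their neighbors. Linear iterations for this task are well understood when every node follows the protocol \cite{XiaoBoyd,Book}, but a single deviating node can move their limit anywhere. Hadjicostis and Dom\'{i}nguez-Garc\'{i}a \cite{HD} designed an algorithm in which a node uses running sums to cancel, or to reinstate, its entire past exchange with a neighbor whenever its trust in that neighbor changes. Their main result \cite[Theorem~2]{HD} assumes reliable broadcasts over a fixed bidirectional graph, a connected subgraph of non-malicious (trustworthy) nodes, and trust assessments that are correct from some iteration on. Its conclusion is that the trustworthy nodes converge to the average of their own initial values, whatever the malicious nodes send.

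This paper proves that theorem, under the same assumptions, by a more direct argument. We fix a flow on the trustworthy links that would level the initial values, and we add to it the differences of the running sums across those links. Once trust has settled, the net outflow at each node is proportional to its error. Expanding a square then shows that the squared errors have a finite sum over time, which proves the theorem.

The proof in \cite{HD} has three parts: (i) an induction that establishes a local invariant; (ii) a double count showing that the trustworthy values eventually regain their original sum; and (iii) a reduction to the standard consensus iteration, whose convergence is quoted from the spectral theory of primitive doubly stochastic matrices. We keep the invariant, which is due to \cite{HD}, and derive it in one displayed line. Unlike \cite{HD}, we do not treat the existence of a common limit and its value separately. The inequality that replaces (ii) and (iii) needs only $(a-b)^2\le 2a^2+2b^2$ and the fact that a node in a network of $N$ nodes has fewer than $N$ neighbors.

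Related analyses also combine conservation of the sum with an existing convergence theorem. This is the case for the directed-graph algorithm of \cite{HDcdc}, whose convergence result is reused by Yuan and Ishii \cite{YuanIshii}, and for the error detection scheme of \cite{HDecc}. The latter work writes the local invariant, in a setting without trust changes, as a quantity that is constant in time, and we adopt that form.

The tools we use come from the study of averaging without malicious nodes. Expressing a node's value as its initial value plus cumulative link flows is the principle of flow updating \cite{FU,MDFU}; the convergence proof in \cite{MDFU} relies on mixing bounds for Markov chains. Balancing flows and their Euclidean norm are central to the analysis of diffusion by Diekmann, Frommer, and Monien \cite{DFM}. Our sum of squares is a quadratic objective in dual variables, in the spirit of the dual view of consensus in \cite{RNB,GR,LR}, and its decrease is the usual descent estimate for a gradient step. Our contribution is the observation that the running sums of \cite{HD} can serve as these variables, together with the proof that results.

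Section~\ref{SECbackground} fixes notation for graphs and flows. Section~\ref{SECmain} states the model and the algorithm, and Section~\ref{SECproof} contains the entire proof. A small example appears in Section~\ref{SECexample}, and closing comments in Section~\ref{SECconclusions}.

\section{Mathematical Background and Notation}
\label{SECbackground}

\subsection{Graph-Theoretic Notions and Communication Topology}

The network is a fixed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ without self-loops, with nodes $\mathcal{V}=\{v_1,\dots,v_N\}$, $N\ge2$. Links are ordered pairs, and the graph is \emph{bidirectional}: $(v_j,v_i)\in\mathcal{E}$ exactly when $(v_i,v_j)\in\mathcal{E}$. We write $\Nb_j$ for the set of neighbors of $v_j$, so that $|\Nb_j|\le N-1$. Our assumptions carry the same numbers as in \cite{HD}.

\smallskip\noindent
{\bf Assumption 0.} A broadcast reaches every neighbor of its sender, and the recipients know who sent it.

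\smallskip\noindent
{\bf Assumption 1.} A node gives weight $1/N$ to each neighbor that it currently uses, and the remainder of a unit weight to itself.

\subsection{Flows}

\begin{definition}
A \emph{flow} on a bidirectional graph assigns a real number $g_{ji}$ to each link $(v_j,v_i)$, with $g_{ij}=-g_{ji}$. We read $g_{ji}$ as an amount sent from $v_j$ to $v_i$. The \emph{net outflow} at $v_j$ is the sum of $g_{ji}$ over the neighbors $v_i$ of $v_j$.
\end{definition}

Sending a real amount $a$ along a path gives a flow with net outflow $a$ at the first node, $-a$ at the last, and zero elsewhere.

\section{Trustworthy Distributed Averaging}
\label{SECmain}

\subsection{Problem Formulation}

Node $v_j$ starts with a value $x_j\in\mathbb{R}$. The nodes in a nonempty set $\VT\subseteq\mathcal{V}$ are trustworthy and follow the algorithm below. The others are malicious: they may collude and transmit arbitrary real numbers. The quantity to be computed is
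\[
\XT=\frac{1}{|\VT|}\sum_{v_j\in\VT}x_j .
\]
Let $\GT=(\VT,\ET)$ be the subgraph induced by $\VT$, and let $\Nb_j^T=\Nb_j\cap\VT$.

\smallskip\noindent
{\bf Assumption 2.} The graph $\GT$ is connected.

\subsection{Trust Assessment Model}

At iteration $k$, node $v_j$ is given the set $\Tr_j[k]\subseteq\mathcal{V}$ of nodes that it currently trusts. For a finite time, these sets may be wrong, may fluctuate, and may differ from node to node.

\smallskip\noindent
{\bf Assumption 3.} There is a finite $k_{\max}\ge0$ such that $\Tr_j[k]=\VT$ for all $v_j\in\VT$ and all $k\ge k_{\max}$.

\subsection{Trust Assessment-Based Average Consensus}

We restate Algorithm~1 of \cite{HD}, which has Assumption~1 built in. Put $\Tr_j[-1]=\mathcal{V}$, $\Nb_j[k]=\Nb_j\cap\Tr_j[k]$, and $D_j[k]=|\Nb_j[k]|$. The neighbors that lose and gain the trust of $v_j$ at iteration $k$ form, respectively, the sets
\begin{align*}
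\Delta\mathcal{U}_j[k]&=\Nb_j[k-1]\setminus\Nb_j[k],\\
\Delta\Tr_j[k]&=\Nb_j[k]\setminus\Nb_j[k-1].
\end{align*}

\noindent
{\bf Algorithm 1.} Node $v_j$ starts from $x_j[0]=x_j$, $\sigma_j[0]=0$, and $\mu_{ji}[0]=0$ for $v_i\in\Nb_j$. At iteration $k\ge0$, it broadcasts the running sum
\begin{equation}
\sigma_j[k+1]=\sigma_j[k]+x_j[k], \label{EQsigma}
\end{equation}
receives $\sigma_i[k+1]$ from each $v_i\in\Nb_j$, and sets
\begin{align}
\mu_{ji}[k+1]&=\begin{cases}\sigma_i[k+1], & v_i\in\Nb_j[k],\\ 0, & \text{otherwise,}\end{cases} \label{EQmu}\\
x_j[k+1]&=\Big(1-\frac{D_j[k]}{N}\Big)x_j[k] \nonumber\\
&\quad+\frac1N\sum_{v_i\in\Nb_j}\big(\mu_{ji}[k+1]-\mu_{ji}[k]\big) \nonumber\\
&\quad+\frac{|\Delta\mathcal{U}_j[k]|-|\Delta\Tr_j[k]|}{N}\,\sigma_j[k]. \label{EQx}
\end{align}

\subsection{Proof of Correctness}
\label{SECproof}

We begin with the case of the invariant \cite[Theorem~1]{HD} that we need.

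\begin{lemma}
\label{LEMinvariant}
Let the trustworthy nodes run Algorithm~1 under Assumptions~0, 1, and~3. For $v_j\in\VT$ and $k>k_{\max}$,
\[
N\big(x_j[k]-x_j\big)=\sum_{v_i\in\Nb_j^T}\big(\sigma_i[k]-\sigma_j[k]\big).
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{EQsigma} and $|\Delta\mathcal{U}_j[k]|-|\Delta\Tr_j[k]|=D_j[k-1]-D_j[k]$, the update \eqref{EQx} says precisely that
\[
Nx_j[k]+D_j[k-1]\,\sigma_j[k]-\sum_{v_i\in\Nb_j}\mu_{ji}[k]
\]
has the same value at $k+1$ as at $k$. Its value at $k=0$ is $Nx_j$. For $k>k_{\max}$, substitute \eqref{EQmu} and $\Nb_j[k-1]=\Nb_j^T$.
\end{IEEEproof}

\smallskip
We can now prove \cite[Theorem~2]{HD}.

\begin{theorem}
\label{THEmain}
Let the trustworthy nodes of a fixed bidirectional graph run Algorithm~1 under Assumptions~0--3. Then, whatever the malicious nodes transmit,
\[
\lim_{k\to\infty}x_j[k]=\XT\quad\text{for every } v_j\in\VT .
\]
\end{theorem}

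\begin{IEEEproof}
For $v_j\in\VT$, let $y_j[k]=x_j[k]-\XT$ be the error. Fix a root in the connected graph $\GT$, and send $Ny_j[0]$ from every other node $v_j$ along a path in $\GT$ to the root. The $y_j[0]$ add up to zero, so the resulting flow $g$ has net outflow $Ny_j[0]$ at every $v_j\in\VT$, including the root. Define another flow on $\GT$, and its sum of squares, by
\[
h_{ji}[k]=g_{ji}+\sigma_i[k]-\sigma_j[k],\quad
\Phi[k]=\!\!\sum_{(v_j,v_i)\in\ET}\!\! h_{ji}[k]^2 .
\]

Fix $k>k_{\max}$, and abbreviate $h_{ji}[k]$ and $y_j[k]$ to $h_{ji}$ and $y_j$. Lemma~\ref{LEMinvariant} gives
\begin{equation}
\sum_{v_i\in\Nb_j^T}h_{ji}=Ny_j . \label{EQoutflow}
\end{equation}
By \eqref{EQsigma}, $h_{ji}[k+1]=h_{ji}+y_i-y_j$. Squaring, and using $h_{ji}=-h_{ij}$ and $(y_i-y_j)^2\le2y_i^2+2y_j^2$, we get
\[
h_{ji}[k+1]^2\le h_{ji}^2+2\big(y_j^2-h_{ji}y_j\big)+2\big(y_i^2-h_{ij}y_i\big).
\]
Now sum over $\ET$. The last two terms have equal totals, since each link occurs in both directions. Hence, by \eqref{EQoutflow},
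\begin{align}
\Phi[k+1]&\le\Phi[k]+4\sum_{v_j\in\VT}\big(|\Nb_j^T|-N\big)\,y_j[k]^2 \nonumber\\
&\le\Phi[k]-4\sum_{v_j\in\VT}y_j[k]^2 . \label{EQdescent}
\end{align}
As $\Phi$ is nonnegative, $\sum_{k>k_{\max}}y_j[k]^2\le\Phi[k_{\max}+1]/4<\infty$ for every $v_j\in\VT$. Therefore $y_j[k]\to0$.
\end{IEEEproof}

\begin{remark}
The proof explains why an attack leaves no trace in the limit. Regard $\Phi$ as a function of the trustworthy running sums. This function is built from $\GT$ and the trustworthy initial values alone, and it is unchanged when all running sums are shifted by the same amount. For $k>k_{\max}$, \eqref{EQoutflow} gives $\partial\Phi/\partial\sigma_j=-4Ny_j[k]$. Thus \eqref{EQsigma} is a gradient step on $\Phi$ with step size $1/(4N)$, followed by a common shift by $\XT$. Malicious messages and mistaken assessments can change where the descent starts, but they cannot change the function being minimized.
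\end{remark}

\section{Numerical Example}
\label{SECexample}

Take the path $v_1,v_2,v_3$ with $v_3$ malicious, $x_1=0$, and $x_2=18$. Then $\XT=9$ and $g_{12}=-27$. Suppose that $v_3$ is trusted at iteration~$0$, when it transmits $\sigma_3[1]=270$, and that all other assessments are correct, so that $k_{\max}=1$. Table~\ref{TABexample} lists the first iterations. At $k=2$, both trustworthy values lie outside the interval $[0,18]$, so distrusting $v_3$ has not returned the network to its attack-free trajectory. From that iteration on, however, $h_{12}[k]=3(x_1[k]-9)$ as in \eqref{EQoutflow}, and $\Phi$ decreases as in \eqref{EQdescent}.

\begin{table}[htb]
\caption{Algorithm~1 on the 3-Node Network}
\label{TABexample}
\centering
\begin{tabular}{|c||r|r|r|r||r|r|}
\hline
$k$ & $x_1[k]$ & $x_2[k]$ & $\sigma_1[k]$ & $\sigma_2[k]$ & $h_{12}[k]$ & $\Phi[k]$\\
\hline\hline
0 & $0$ & $18$ & $0$ & $0$ & $-27$ & $1458$\\
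1 & $6$ & $96$ & $0$ & $18$ & $-9$ & $162$\\
\hline
2 & $36$ & $-18$ & $6$ & $114$ & $81$ & $13122$\\
3 & $18$ & $0$ & $42$ & $96$ & $27$ & $1458$\\
4 & $12$ & $6$ & $60$ & $96$ & $9$ & $162$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
\label{SECconclusions}

We have proved the convergence theorem of \cite{HD}, under its original Assumptions~0--3, from one rearrangement of the update and one sum-of-squares inequality. As in that theorem, the trust assessments are taken as given; the two-hop protocols that \cite{HD} proposes for producing them are a separate matter and are not analyzed here. Our argument relies on bidirectional links. It would be interesting to find an equally direct potential for the directed-graph algorithm of \cite{HDcdc}.

\end{document}
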